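# Sharp Threshold Analysis of Mixture Variational Inference for Wide Bayesian Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field variational inference fails in wide Bayesian neural networks: for odd activations, the optimal approximation returns to the prior as the width $M$ grows. Mixtures of mean-field Gaussians are a standard remedy, but it has not been known how many components $K$ they need. We answer this question for regression with one hidden layer and any Lipschitz activation, by computing the limit of the optimal variational predictive distribution for every growth rate of $K$. There are two sharp thresholds on different scales. The predictive mean is governed by $\log K/\sqrt M$, and it is exact precisely when this ratio reaches a finite constant. The covariance stays at its prior value until $\log K$ is of order $M$, and it is exact precisely when $\log K/M$ reaches a second finite constant. For linear networks, the first constant is the $\ell_1$ norm of the ridge estimator. We also show that, at every depth, $\sqrt M$ is the scale of $\log K$ at which a network with a bounded odd activation stops ignoring the data.

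## 1 Introduction

Variational inference is a common way to approximate the posterior of a Bayesian neural network, and its most common family consists of Gaussians with diagonal covariance (Hinton and van Camp, 1993; Blundell et al., 2015). This family behaves badly at large width. The exact predictive distribution converges to a Gaussian process posterior (Neal, 1996; Hron et al., 2020). For odd activations, however, the optimal mean-field predictive distribution converges to the prior (Coker et al., 2022).

A classical way to enlarge the family is to mix $K$ such Gaussians. At fixed width this removes the approximation error as $K\to\infty$, while a bounded $K$ improves the objective by at most a constant. To our knowledge, the behavior between these extremes has not been determined. Our aim is to find how fast $K$ must grow with the width $M$, and what is learned at each growth rate. We obtain the following results.

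- **(Main result: The limit for every growth rate)** For one hidden layer, the optimal predictive distribution converges to a Gaussian process. Its mean and covariance solve two convex problems, with budgets $\lim\log K/\sqrt M$ and $\lim\log K/M$ respectively (Theorem 4.2).
- **(Two sharp thresholds)** There are finite constants $r_*,\rho_*$ such that $\exp((r_*+o(1))\sqrt M)$ components are necessary and sufficient for the posterior mean, and $\exp((\rho_*+o(1))M)$ for the posterior covariance (Theorem 4.3).
- **(Explicit solution in the linear case)** For the identity activation, the limiting mean solves a semidefinite program, and $r_*$ is an $\ell_1$ norm (Proposition 4.5).
- **(Deep networks)** For bounded odd activations and any depth, the optimal mixture returns to the prior when $\log K=o(\sqrt M)$, and this scale is sharp (Theorem 4.6).

## 2 Related work

The closest work is Coker et al. (2022), who treat $K=1$. They bound the first two predictive moments in terms of the divergence from the prior, and we use their oddness argument in Theorem 4.6. Jaakkola and Jordan (1998) showed that the gain of a mixture over its components is the mutual information between the label and the parameters, which is at most $\log K$. Recent information bounds for variational mixtures appear in Kviman (2026) and Li et al. (2026). Combining these arguments extends the collapse to slowly growing $K$, but does not show when it ends or what replaces it. Kurle et al. (2022) and Gelberg et al. (2024) study mixtures generated by symmetries of the network. Huix et al. (2024) give approximation bounds for fixed-variance mixtures and a fixed target.

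Our constructions use Wyner's (1975) idea of approximating a continuous mixture of product measures by sampling its components. The error estimate, Lemma A.3, is a standard resolvability bound (Hayashi, 2006). It controls the overlap of the components by bounding $\log(1+x)$ by a power of $x$, as Furuya et al. (2022) do for the entropy of Gaussian mixtures. For finite alphabets, Huang et al. (2020) showed that Wyner's common information is of first order in a weak dependence, whereas mutual information is of second order. The same effect is behind the scale $\sqrt M$.

## 3 Mixture variational inference for wide networks

Let $\phi$ be Lipschitz. A neuron has parameters $\theta=(a,w)\in\mathbb R\times\mathbb R^{d-1}$ with prior $\gamma=\mathcal N(0,I_d)$, and output $\psi_x(\theta)=a\phi(w\cdot x)$. Hidden biases are included by appending a constant to $x$. The network is
$$f(x)=\frac1{\sqrt M}\sum_{j=1}^M\psi_x(\theta_j),$$
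with prior $P=\gamma^{\otimes M}$. Fix data $(x_i,y_i)_{i=1}^n$ and a noise variance $\sigma^2>0$. Up to a constant, the negative evidence lower bound is
$$\mathcal F(q)=E_q\ell+\mathrm{KL}(q\|P),\qquad \ell=\frac1{2\sigma^2}\sum_{i=1}^n(y_i-f(x_i))^2 .$$

Let $\mathcal Q_K$ be the set of mixtures of at most $K$ Gaussians with diagonal covariance. All weights, means and variances are free. We call $q_M\in\mathcal Q_{K_M}$ *asymptotically optimal* if $\mathcal F(q_M)-\inf_{\mathcal Q_{K_M}}\mathcal F\to0$. For $q=\sum_k\omega_kq_k\in\mathcal Q_K$, the inequality $q_k\le q/\omega_k$ gives the bound of Jaakkola and Jordan:
$$\sum_k\omega_k\mathrm{KL}(q_k\|P)=\mathrm{KL}(q\|P)+\sum_k\omega_k\mathrm{KL}(q_k\|q)\le\mathrm{KL}(q\|P)+\log K.\tag{3.1}$$

Let $H$ be the space of mean-zero functions in $L^2(\gamma)$. For $h\in H$ and a self-adjoint Hilbert–Schmidt operator $\Delta\preceq I$ on $H$, let $\mathrm{GP}(h,\Delta)$ be the Gaussian process with
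$$\text{mean }\langle h,\psi_x\rangle,\qquad\text{covariance }\langle\psi_x,(I-\Delta)\psi_{x'}\rangle .$$
Put $\Psi h=(\langle h,\psi_{x_i}\rangle/\sigma)_{i\le n}$ and $\bar y=y/\sigma$, and define
$$J_1(h)=\tfrac12|\bar y-\Psi h|^2+\tfrac12\|h\|^2,\qquad J_2(\Delta)=\tfrac12\operatorname{tr}\Psi(I-\Delta)\Psi^*+\kappa(\Delta).$$
Here $\kappa(\Delta)=\frac12\sum_i(-t_i-\log(1-t_i))$, where $t_i$ are the eigenvalues of $\Delta$, and $\kappa=\infty$ if some $t_i\ge1$. Where it is finite, $\kappa$ is strictly convex and continuous in the Hilbert–Schmidt norm. The unconstrained minimizers are
$$h_*=(I+\Psi^*\Psi)^{-1}\Psi^*\bar y,\qquad \Delta_*=I-(I+\Psi^*\Psi)^{-1}.$$
The infinite-width prior is $\mathrm{GP}(0,0)$, and its posterior is $\mathrm{GP}(h_*,\Delta_*)$.

## 4 Threshold analysis of the mixture approximation

Let $\mathcal G$ be the set of nondegenerate diagonal Gaussians on $\mathbb R^d$. For $\nu\in\mathcal G$, write $p_\nu=d\nu/d\gamma$ and $c(\nu)=\mathrm{KL}(\nu\|\gamma)$. Let $\mathcal G_2$ consist of those $\nu$ with all variances below $2$, which is the condition for $p_\nu\in L^2(\gamma)$.

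**Definition 4.1.** For $0<r<\infty$, let $\mathcal K_r$ be the closure in $H$ of the finite sums
$$\sum_i\alpha_i(p_{\nu_i}-1),\qquad \alpha_i\ge0,\quad\nu_i\in\mathcal G_2,\quad\sum_i\alpha_ic(\nu_i)\le r .\tag{4.1}$$
Set $\mathcal K_\infty=H$. Set $\mathcal K_0=V$, the span of the functions $t$ and $t^2-1$ as $t$ ranges over the coordinates of $\theta$.

A *decomposition* is a probability measure $\pi$ on $\mathcal G$ with $\int\nu\,d\pi(\nu)=\gamma$. Its rate $R(\pi)$ and its operator $0\preceq B_\pi\preceq I$ on $H$ are defined by
$$R(\pi)=\int c(\nu)\,d\pi,\qquad\langle g,B_\pi g\rangle=\int(E_\nu g)^2\,d\pi .$$
For $0\le\rho<\infty$, let $\mathcal D_\rho$ be the set of self-adjoint Hilbert–Schmidt $\Delta$ such that $\Delta\preceq B_\pi$ for some decomposition with $R(\pi)\le\rho$. For $\rho=\infty$, drop this constraint.

**Interpretation of $\mathcal K_r$ and $\mathcal D_\rho$:** Both sets are convex and concern a single neuron. Changing each neuron's density by the factor $1+h/\sqrt M$ moves the output by $\langle h,\psi_x\rangle$. For $h$ as in (4.1), this is achieved by moving about $\alpha_i\sqrt M$ randomly chosen neurons to $\nu_i$, which takes about $r\sqrt M$ nats of label information. Variance is more expensive, because a mixture retains the variance within its components. The operator $B_\pi$ is the part of the variance explained by the labels, and only this part can be removed.

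### 4.1 General activation case

**Theorem 4.2.** *Suppose that $\log K_M/\sqrt M\to r\in[0,\infty]$ and $\log K_M/M\to\rho\in[0,\infty]$. Then $J_1$ has a unique minimizer $h_r$ on $\mathcal K_r$, $J_2$ has a unique minimizer $\Delta_\rho$ on $\mathcal D_\rho$, and*
$$\inf_{\mathcal Q_{K_M}}\mathcal F\longrightarrow J_1(h_r)+J_2(\Delta_\rho).$$
*Under every asymptotically optimal sequence, the mean function and the finite-dimensional distributions of $f$ converge to those of $\mathrm{GP}(h_r,\Delta_\rho)$.*

The lower bound applies (3.1) to the law of a random neuron in a random component. For the upper bound, we build continuous mixtures and sample $K$ components from them. See Appendix A.1.

Next, define
$$r_*=\inf\{r:h_*\in\mathcal K_r\},\qquad\rho_*=\inf\{\rho:\Delta_*\in\mathcal D_\rho\}.$$
Let $\Theta_{ij}=E_\gamma[\nabla\psi_{x_i}\cdot\nabla\psi_{x_j}]$ be the neural tangent kernel matrix.

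**Theorem 4.3.** *The limit in Theorem 4.2 has the following properties.*

*(i) We have $r_*<\infty$. If $r\ge r_*$, the limiting mean is the posterior mean. If $r<r_*$, the two differ on the training inputs.*

*(ii) We have*
$$\rho_*\le\frac d2\Big(1+\log\big(1+\lambda_{\max}(\Theta)/\sigma^2\big)\Big).$$
*If $\rho\ge\rho_*$, the limiting covariance is the posterior covariance. If $\rho<\rho_*$, the two differ on the training inputs.*

*(iii) If $\phi$ is odd and $h_*\ne0$, the limiting mean is zero if and only if $r=0$. If $\Psi\ne0$, the limiting covariance is the prior covariance if and only if $\rho=0$.*

The main point is the finiteness of both thresholds, which we prove by averaging the Ornstein–Uhlenbeck semigroup over a random time. See Appendix A.2.

**Remark 4.4.** For odd $\phi$ and $h_*\neq0$, both thresholds are positive, and the regimes are as follows.

| Growth of $\log K$ | Limiting mean | Limiting covariance |
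|---|---|---|
| $o(\sqrt M)$ | prior | prior |
| $r\sqrt M$, $0<r<r_*$ | neither prior nor exact | prior |
| at least $r_*\sqrt M$, but $o(M)$ | exact | prior |
| $\rho M$, $0<\rho<\rho_*$ | exact | neither prior nor exact |
| at least $\rho_*M$ | exact | exact |

For general $\phi$, the mean in the first row is a multiple of $E_\gamma\phi(w\cdot x)$, because $\psi_x$ is odd in $a$. For ReLU, it is a multiple of $|x|$.

### 4.2 Linear activation case

For $\phi(z)=z$, the first convex problem is finite-dimensional.

**Proposition 4.5.** *Let $\phi(z)=z$ and $r<\infty$. The limiting mean is $x\mapsto b\cdot x$, where $b=(Z_{0i})_{i\ge1}$ and the matrix $Z=(Z_{ij})_{0\le i,j<d}$ solves*
$$\min_{Z\succeq0,\ \operatorname{tr}Z\le2r}\ \frac1{2\sigma^2}\sum_{k=1}^n(y_k-b\cdot x_k)^2+\frac12\sum_{i<j}Z_{ij}^2 .$$
*Moreover, $r_*=\|\beta\|_1$, where $\beta=(\sigma^2I+\sum_kx_kx_k^T)^{-1}\sum_ky_kx_k$ is the ridge estimator.*

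The proof projects $\mathcal K_r$ onto multilinear quadratic polynomials. See Appendix A.3.

### 4.3 Deep network case

Consider $L\ge1$ hidden layers of width $M$:
$$z^1=W^1x+b^1,\qquad z^l=\frac{W^l\phi(z^{l-1})}{\sqrt M}+b^l,\qquad f(x)=\frac{a\cdot\phi(z^L)}{\sqrt M}.$$
Under $P$, all parameters are independent standard Gaussians. Define $\mathcal F$ and $\mathcal Q_K$ as before. With $\xi\sim\mathcal N(0,1)$, put $\chi(s)=E\phi(\sqrt{1+s}\,\xi)^2$, $s_0(x)=|x|^2$, and $s_l=\chi(s_{l-1})$.

**Theorem 4.6.** *Let $\phi$ be bounded, odd and Lipschitz.*

*(i) If $q\in\mathcal Q_K$ and $\mathcal F(q)\le\mathcal F(P)+\varepsilon$ with $0\le\varepsilon\le1$, then*
$$\mathrm{KL}(q\|P)\le\varepsilon+C\,\frac{1+\log K}{\sqrt M},$$
*where $C$ depends only on $\phi$, $L$, $\sigma$ and the data.*

*(ii) Suppose that $\sum_iy_iE\phi'(\sqrt{1+s_{L-1}(x_i)}\,\xi)\ne0$ and $\liminf\log K_M/\sqrt M>0$. Then, under an asymptotically optimal sequence, the law of the training outputs does not converge to the infinite-width prior along any subsequence.*

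See Appendix A.4. For $\phi=\tanh$, the condition on $y$ in (ii) excludes only a hyperplane.

## 5 Limitations and future work

- For deep networks, we determine only the scale at which the collapse ends. The limit beyond that scale remains open.
- The data set is fixed and the likelihood is Gaussian. Classification and data sets that grow with the width are not covered.
- The results concern near-global optima of the exact objective. They do not describe gradient training.
- The constant $\rho_*$ is characterized by a convex problem and bounded explicitly, but we have no closed form for it.

# Appendix

## A Proofs in Section 4

For $g\in H$, write $G(g)=M^{-1/2}\sum_jg(\theta_j)$, so that $f(x)=G(\psi_x)$. A function has *quadratic growth* if it is bounded by $C(1+|\theta|^2)$, as every $\psi_x$ is. Constants $C$ do not depend on $M$. The sublevel sets of $c$ in $\mathcal G$ are compact, and $\nu\mapsto E_\nu g$ is continuous for bounded $g$. We often use the entropy inequality
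$$E_QX\le\mathrm{KL}(Q\|P)+\log E_Pe^X.\tag{A.1}$$

Let $\nu_{\tau,z}=\mathcal N(e^{-\tau}z,(1-e^{-2\tau})I)$. The Ornstein–Uhlenbeck semigroup $T_\tau g(z)=E_{\nu_{\tau,z}}g$ equals $e^{-\tau N}$, where $N$ multiplies Hermite polynomials of degree $k$ by $k$. We have $\|N^{1/2}g\|^2=E_\gamma|\nabla g|^2$. The law $o_\tau$ of $\nu_{\tau,z}$ for $z\sim\gamma$ is a decomposition, with
$$B_{o_\tau}=T_{2\tau},\qquad R(o_\tau)=-\tfrac d2\log(1-e^{-2\tau}),\qquad\int\|p_\nu\|^2do_\tau=(1-e^{-2\tau})^{-d}.\tag{A.2}$$

### A.1 Proof of Theorem 4.2

After a lemma on $\mathcal K_r$, we prove the lower bound (Lemma A.2) and the upper bounds (Lemmas A.4 and A.5).

**Lemma A.1.** *Let $r,r'\in[0,\infty)$.*

*(i) We have $V\subset\mathcal K_r$, $\ \mathcal K_r=\bigcap_{t>r}\mathcal K_t$, and $\mathcal K_r+\mathcal K_{r'}\subset\mathcal K_{r+r'}$.*

*(ii) If $\Pi$ is a finite measure on $\mathcal G$ with $\int c\,d\Pi\le r$ and $\int p_\nu\,d\Pi\in L^2(\gamma)$, then $\int(p_\nu-1)\,d\Pi\in\mathcal K_r$.*

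*Proof.* (i) Parametrize $\nu$ by the vector $\zeta$ of its means and its variances minus one. Near $\zeta=0$, the map $\zeta\mapsto p_\nu\in L^2(\gamma)$ is smooth, its derivative at zero has range $V$, and $c(\nu)\asymp|\zeta|^2$. Hence, for a small $c_0>0$,
$$\operatorname{dist}(p_\nu-1,V)\le Cc(\nu)\qquad\text{on }\mathcal U=\{c\le c_0\}\subset\mathcal G_2.\tag{A.3}$$
Each $v\in V$ is a limit of $(p_{\nu_\varepsilon}-1)/\varepsilon$ with $c(\nu_\varepsilon)=O(\varepsilon^2)$. Thus $V\subset\mathcal K_r$.

For $r>0$, the intersection property follows from $\mathcal K_t=(t/r)\mathcal K_r$ and closedness. For $r=0$, let $g\in H$ be bounded and orthogonal to $V$. By (A.3) on $\mathcal U$ and boundedness elsewhere, $|E_\nu g|\le Cc(\nu)$ for all $\nu$. So $g$ is orthogonal to $\bigcap_{t>0}\mathcal K_t$. Such $g$ are dense in $V^\perp$, since $V$ is finite-dimensional. The intersection is therefore $V$. The sum property is clear for positive $r,r'$, and extends to zero by taking intersections.

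(ii) Suppose that $\Pi$ charges a compact set of Gaussians whose $i$-th variance is at least $2$. By the inequality of arithmetic and geometric means, $\int p_\nu\,d\Pi$ dominates a positive multiple of some $p_{\nu'}$, where $\nu'$ has the averaged precision matrix. The $i$-th variance of $\nu'$ is at least $2$, which contradicts square integrability. Hence $\Pi$ is carried by $\mathcal G_2$.

On compact subsets of $\mathcal G_2$, the integrand is continuous with values in $H$, so the claim follows from Riemann sums and (i). Exhausting $\mathcal G_2$ by compact sets and using dominated convergence completes the proof. ∎

**Lemma A.2.** *Let $K_M$ be as in Theorem 4.2, and let $q_M\in\mathcal Q_{K_M}$ have bounded $\mathcal F(q_M)$. Fix a finite set $\mathcal X$ containing the training inputs. Every subsequence has a further subsequence along which the law and the expectation of $(f(x))_{x\in\mathcal X}$ converge to those of a vector $Y$. This vector has the mean and covariance of $\mathrm{GP}(h,\Delta)$ for some $h\in\mathcal K_r$ and $\Delta\in\mathcal D_\rho$, and*
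$$\liminf\mathcal F(q_M)\ge J_1(h)+J_2(\Delta),$$
*with equality only if $Y$ is Gaussian.*

*Proof.* We pass to subsequences without changing notation.

*Step 1: The limit.* If $g\in H$ has quadratic growth, then $E_Pe^{tG(g)}\to e^{t^2\|g\|^2/2}$ for every real $t$. Since $\mathrm{KL}(q_M\|P)\le C$, (A.1) gives, for $t>0$ and $T\ge0$,
$$\limsup_ME_{q_M}\big[|G(g)|1_{|G(g)|>T}\big]\le\frac{C+\log(1+2e^{-tT+2t^2\|g\|^2})}t .$$
Letting $T\to\infty$ and then $t\to\infty$ shows that $G(g)$ is uniformly integrable. Taking $T=0$ and $t=1/\|g\|$ gives
$$\limsup_ME_{q_M}|G(g)|\le C\|g\|.\tag{A.4}$$

Apply Gram–Schmidt to the functions $\psi_x$, $x\in\mathcal X$, followed by a dense sequence $g_1,g_2,\dots$ of bounded elements of $H$. This gives an orthonormal basis $(e_i)$ of functions with quadratic growth. We may assume that $(G(e_i))_i$ converges in law to a sequence $(Z_i)_i$. Write $Z(g)$ for the limit of $G(g)$ when $g$ is in the linear span of the basis.

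Put $h_i=EZ_i$ and $\Delta_{ij}=\delta_{ij}-\operatorname{Cov}(Z_i,Z_j)$. Let $\mu_k$ be the law of $(Z_1,\dots,Z_k)$, and let $\Delta^{(k)}$ be the leading $k\times k$ block of $\Delta$. Data processing, the central limit theorem under $P$, and lower semicontinuity of the divergence yield
$$\liminf\mathrm{KL}(q_M\|P)\ge\mathrm{KL}(\mu_k\|\mathcal N(0,I_k))=\tfrac12\sum_{i\le k}h_i^2+\kappa(\Delta^{(k)})+\eta_k .$$
Here $\eta_k$ is the divergence of $\mu_k$ from the Gaussian with the same mean and covariance. It is nondecreasing in $k$.

It follows that $h=\sum_ih_ie_i\in H$. The eigenvalues of all $\Delta^{(k)}$ lie in one compact subset of $(-\infty,1)$, on which $-t-\log(1-t)\asymp t^2$. Hence $\Delta$ is Hilbert–Schmidt and $\kappa(\Delta^{(k)})\to\kappa(\Delta)$. Applying Fatou's lemma to $\ell$, we obtain
$$\liminf\mathcal F(q_M)\ge J_1(h)+J_2(\Delta)+\sup_k\eta_k .$$
It remains to check the two constraints.

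Write $q_M=\sum_k\omega_k\bigotimes_j\nu_{kj}$, and let $\pi_M=M^{-1}\sum_{k,j}\omega_k\delta_{\nu_{kj}}$. By (3.1), uniform integrability and (A.4),
$$\int c\,d\pi_M\le\frac{C+\log K_M}M,\qquad\sqrt M\int E_\nu g\,d\pi_M=E_{q_M}G(g)\to\langle h,g\rangle\tag{A.5}$$
for every bounded $g\in H$.

*Step 2: $h\in\mathcal K_r$ for $r<\infty$.* Split $\sqrt M\pi_M$ into its restrictions $\Pi_M'$ to $\mathcal U$ and $\Pi_M''$ to the complement. We may assume that $\int c\,d\Pi_M'\to r'$ and $\int c\,d\Pi_M''\to r''$, where $r'+r''\le r$. The measures $\Pi_M''$ are tight and have bounded mass. Let $\Pi''$ be a weak limit. Then $\int c\,d\Pi''\le r''$.

Consider $h_M'=\int(p_\nu-1)\,d\Pi_M'$. Its component in $V^\perp$ is bounded by (A.3). Its inner product with each bounded $g$ is bounded, by (A.5) and the mass bound on $\Pi_M''$. The projections of bounded functions span $V$, so $h_M'$ is bounded in $H$. A weak limit $h'$ lies in $\mathcal K_{r'}$, by Lemma A.1(i) and the weak closedness of closed convex sets.

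Testing against bounded functions in (A.5) now gives $h-h'=\int(p_\nu-1)\,d\Pi''$. This function is square integrable, so it lies in $\mathcal K_{r''}$ by Lemma A.1(ii). Thus $h\in\mathcal K_r$.

*Step 3: $\Delta\in\mathcal D_\rho$ for $\rho<\infty$.* By (A.5), $\pi_M$ is tight, and a weak limit $\pi$ is a decomposition with $R(\pi)\le\rho$. Let $g$ be one of the bounded functions $g_i$. Under $q_M$, write $G(g)=A_M+D_M$, where $A_M$ is the conditional mean given the label $k$.

Under $P$, $G(g)$ is sub-Gaussian uniformly in $M$. By (A.1), $G(g)$ and hence $A_M$ are bounded in $L^2(q_M)$. Given $k$, $D_M$ is a normalized sum of independent bounded centered variables, so it is bounded in $L^4$. Thus $D_M^2$ and $A_MD_M$ are uniformly integrable. Any joint limit $(A,D)$ therefore satisfies $ED=EAD=0$, and
$$\operatorname{Var}Z(g)\ge ED^2=\lim\int\operatorname{Var}_\nu(g)\,d\pi_M=\|g\|^2-\langle g,B_\pi g\rangle .$$
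Since the $g_i$ are dense, $\Delta\preceq B_\pi$. ∎

**Lemma A.3.** *Let $\Lambda$ be a probability measure on diagonal Gaussians $Q$, and let $q=\int Q\,d\Lambda$. For $0<s\le1$,*
$$\inf_{\mathcal Q_K}\mathcal F\le\mathcal F(q)+\frac1{sK^s}\iint\Big(\frac{dQ}{dq}\Big)^sdQ\,d\Lambda .$$

*Proof.* Draw $Q_1,\dots,Q_K$ independently from $\Lambda$, and let $\hat q$ be their average. The expectation of $E_{\hat q}\ell$ is $E_q\ell$. By symmetry and Jensen's inequality given $Q_1$,
$$E\,\mathrm{KL}(\hat q\|P)\le E\int\log\frac{d(q+Q_1/K)}{dP}\,dQ_1=\mathrm{KL}(q\|P)+E\int\log\Big(1+\frac1K\frac{dQ_1}{dq}\Big)dQ_1 .$$
Now use $\log(1+x)\le x^s/s$. ∎

**Lemma A.4.** *If $r<\infty$, $\liminf\log K_M/\sqrt M\ge r$ and $h\in\mathcal K_r$, then*
$$\limsup\inf_{\mathcal Q_{K_M}}\mathcal F\le J_1(h)+J_2(0).$$

*Proof.* Suppose that $q$ makes the neurons independent with density $1+h_M/\sqrt M$ relative to $\gamma$, where $h_M\to h$ in $H$. The function $(1+x)\log(1+x)-x$ lies in $[0,x^2]$ and is $x^2/2+o(x^2)$ at zero. By dominated convergence, $\mathrm{KL}(q\|P)\to\|h\|^2/2$. Also $E_qf(x)=\langle h_M,\psi_x\rangle$, and $\operatorname{Var}_qf(x)\to\|\psi_x\|^2$ because $\psi_x^2\in L^2(\gamma)$. Hence $\mathcal F(q)\to J_1(h)+J_2(0)$.

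If $r=0$, a single diagonal Gaussian has this form, with parameter $\zeta/\sqrt M$ for each neuron.

Let $r>0$. By continuity, we may assume that $h$ is a finite sum (4.1) with $\sum_i\alpha_ic(\nu_i)<r$. Put $\alpha=\sum_i\alpha_i$. Under $\Lambda$, let each neuron independently receive the law $\nu_i$ with probability $\alpha_i/\sqrt M$, and the law $\gamma$ otherwise. Then $q$ has the form above with $h_M=h$. The double integral in Lemma A.3 is the $M$-th power of
$$E_\gamma\Big[\Big(1-\frac\alpha{\sqrt M}+\sum_i\frac{\alpha_ip_{\nu_i}^{1+s}}{\sqrt M}\Big)\Big(1+\frac h{\sqrt M}\Big)^{-s}\Big]\le1+\frac1{\sqrt M}\sum_i\alpha_i\big(E_\gamma p_{\nu_i}^{1+s}-1\big)+\frac CM .$$
Here we used $h\ge-\alpha$, $E_\gamma h=0$, and $(1+x)^{-s}\le1-sx+Cx^2$ for $x\ge-\frac12$.

As $s\downarrow0$, $(E_\gamma p_\nu^{1+s}-1)/s\to c(\nu)$. For a small fixed $s$, the double integral is therefore at most $Ce^{sr'\sqrt M}$ with $r'<r$. The error term in Lemma A.3 tends to zero. ∎

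**Lemma A.5.** *If $0<\rho<\infty$, $\liminf\log K_M/M\ge\rho$, $h\in H$ and $\Delta\in\mathcal D_\rho$, then*
$$\limsup\inf_{\mathcal Q_{K_M}}\mathcal F\le J_1(h)+J_2(\Delta).$$

*Proof.* We may assume $\kappa(\Delta)<\infty$.

*Step 1: Regularization.* Let $\Delta\preceq B_\pi$ with $R(\pi)\le\rho$. Let $\pi^\tau$ be the image of $\pi$ under $\nu\mapsto\int\nu_{\tau,z}\,\nu(dz)$. It is a decomposition with operator $T_\tau B_\pi T_\tau$, and its rate is at most $\rho$ by data processing. By Jensen's inequality and (A.2), $\int\|p_\nu\|^2d\pi^\tau<\infty$.

Replace $\pi$ and $\Delta$ by
$$(1-\varepsilon)\pi^\tau+\varepsilon'o_\tau+(\varepsilon-\varepsilon')\delta_\gamma\qquad\text{and}\qquad(1-\varepsilon)T_\tau\Delta T_\tau ,$$
where $\varepsilon'>0$ is small enough that the new rate is below $\rho$. The new $B=B_\pi$ still dominates $\Delta$. It is injective, and it has finite trace $\int\|p_\nu-1\|^2d\pi$. Let $v_i$ be an orthonormal eigenbasis of $B$, with eigenvalues $b_i>0$.

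Now project $h$ and compress $\Delta$ onto $\mathcal E=\operatorname{span}(v_1,\dots,v_k)$, and multiply $\Delta$ by $1-\varepsilon$ once more. For small $\varepsilon,\tau$ and large $k$, these replacements change $J_1$ and $J_2$ arbitrarily little. So we may assume that $h\in\mathcal E$, that $\Delta$ acts only on $\mathcal E$, and that $B-\Delta$ is positive definite on $\mathcal E$. We identify $\mathcal E$ with $\mathbb R^k$.

*Step 2: Reweighting the labels.* Draw independent pairs $(\nu_j,\theta_j)$ with $\nu_j\sim\pi$ and $\theta_j\sim\nu_j$. The parameters then have law $P$. Put $u_i(\nu)=E_\nu v_i/b_i$. Then
$$Eu=0,\qquad\operatorname{Cov}(u)=B^{-1},\qquad E[u_i(\nu)\mid\theta]=\frac{(Bv_i)(\theta)}{b_i}=v_i(\theta).$$
Let $U=M^{-1/2}\sum_ju(\nu_j)$ and $v=(v_1,\dots,v_k)$. By the central limit theorem, $(G(v),U)$ converges in law to $(Z,Z+\Xi)$, jointly with the training outputs. Here $Z\sim\mathcal N(0,I)$, and $\Xi\sim\mathcal N(0,B^{-1}-I)$ is independent of $Z$ and of the limiting outputs.

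Given $Z+\Xi=t$, the law of $Z$ is $\mathcal N(Bt,I-B)$. Let $w_\infty$ be the density of
$$\mathcal N\big(B^{-1}h,\ B^{-1}(B-\Delta)B^{-1}\big)$$
relative to $\mathcal N(0,B^{-1})$. Weighting by $w_\infty(Z+\Xi)$ gives $Z$ the law $\mathcal N(h,I-\Delta)$. Thus $\bar w_\infty(z)=Ew_\infty(z+\Xi)$ is the density of this law relative to $\mathcal N(0,I)$.

Clip $w_\infty$ to $[1/T,T]$ and normalize it to a density $w$. Put $\bar w(z)=Ew(z+\Xi)$. Let $\Lambda$ be the law of $\bigotimes_j\nu_j$ weighted by $w(U)/Ew(U)$. The resulting mixture has
$$\frac{dq}{dP}=\frac{E[w(U)\mid\theta_1,\dots,\theta_M]}{Ew(U)},\qquad Ew(U)\to1 .$$

Given the sequence $(\theta_j)$, the vectors $u(\nu_j)-v(\theta_j)$ are independent and centered. By the strong law of large numbers, almost surely their average covariance tends to $B^{-1}-I$ and Lindeberg's condition holds. Since $w$ is bounded and continuous and $G(v)$ is tight, $dq/dP-\bar w(G(v))\to0$ in probability.

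These densities are uniformly bounded, and $\ell$ is bounded in $L^2(P)$. Writing $\ell_\infty$ for the loss of the limiting outputs, we obtain
$$\mathcal F(q)\to E\big[\bar w(Z)\big(\ell_\infty+\log\bar w(Z)\big)\big].$$
As $T\to\infty$, $\bar w\to\bar w_\infty$ with $\bar w\le C(1+\bar w_\infty)$. By dominated convergence, the right-hand side tends to $J_1(h)+J_2(\Delta)$.

*Step 3: Sampling components.* For fixed $T$, the weight $w$ is bounded above and below. The error term in Lemma A.3 is therefore at most
$$\frac C{sK_M^s}\Big(\int E_\gamma p_\nu^{1+s}\,d\pi\Big)^M .$$
The integral is finite at $s=1$, so $s^{-1}\log\int E_\gamma p_\nu^{1+s}d\pi\to R(\pi)<\rho$ as $s\downarrow0$. For a small fixed $s$, the error tends to zero. ∎

*Proof of Theorem 4.2.* If $r<\infty$, then $\rho=0$. We have $\mathcal D_0=\{\Delta\preceq0\}$, on which $J_2$ is minimized at $0$. We claim that
$$\limsup\inf_{\mathcal Q_{K_M}}\mathcal F\le\inf_{\mathcal K_r}J_1+\inf_{\mathcal D_\rho}J_2 .$$
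For $r<\infty$ this is Lemma A.4, and for $0<\rho<\infty$ it is Lemma A.5. The remaining cases are $(r,\rho)=(\infty,0)$ and $(\infty,\infty)$. They follow from the same two lemmas, because $h_*$ and $\Delta_*$ are feasible at finite budgets. This is shown in Lemmas A.6 and A.7, whose proofs do not use Theorem 4.2.

Apply Lemma A.2 to an asymptotically optimal sequence. Every limit pair $(h,\Delta)$ is feasible, so it attains both infima, and $Y$ is Gaussian. The minimizers are unique by strict convexity. All subsequences therefore have the same limit. ∎

### A.2 Proof of Theorem 4.3

**Lemma A.6.** *We have $h_*\in\mathcal K_r$ for some $r<\infty$.*

*Proof.* The function $h=h_*$ is a linear combination of the $\psi_{x_i}$. Hence
$$|h(\theta)-h(\theta')|\le C(1+|\theta|+|\theta'|)\,|\theta-\theta'|,$$
and so $|h-e^{-\tau}T_\tau h|\le C\min(\sqrt\tau,1)(1+|\theta|^2)$. It follows that
$$u=\frac{\int_0^\infty(h-e^{-\tau}T_\tau h)\,\tau^{-5/4}\,d\tau}{\int_0^\infty(1-e^{-\tau})\,\tau^{-5/4}\,d\tau}=(I+N)^{1/4}h$$
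has quadratic growth. Choose $A$ such that $v=u+A(1+|\theta|^2)\ge0$.

Let $\Gamma$ be the Gamma distribution with shape $1/4$ and scale $1$, so that $\int T_\tau\,d\Gamma=(I+N)^{-1/4}$. Let $\Pi$ be the image of $v(z)\gamma(dz)\Gamma(d\tau)$ under $(z,\tau)\mapsto\nu_{\tau,z}$. Since $T_\tau$ is self-adjoint,
$$\int(p_\nu-1)\,d\Pi=(I+N)^{-1/4}v-E_\gamma v=h+3^{-1/4}A(|\theta|^2-d).$$
Moreover, $2c(\nu_{\tau,z})\le|z|^2-d\log(1-e^{-2\tau})$, so $\int c\,d\Pi<\infty$. Since $|\theta|^2-d\in V$, Lemma A.1 completes the proof. ∎

**Lemma A.7.** *Let $\lambda=\lambda_{\max}(\Theta)/\sigma^2$. Then $\Delta_*\in\mathcal D_\rho$ for $\rho=\frac d2(1+\log(1+\lambda))$.*

*Proof.* If $\lambda=0$, then $\Delta_*=0$. Otherwise, let $\pi$ be the average of $o_\tau$, where $2\tau$ is exponential with mean $1/\lambda$. By (A.2),
$$I-B_\pi=(I+\lambda N^{-1})^{-1},\qquad R(\pi)=\frac d2\sum_{k\ge1}\frac\lambda{k(k+\lambda)}\le\rho .$$
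The Gram matrix of the functions $N^{1/2}\psi_{x_i}$ is $\Theta$. Thus $|\Psi g|^2\le\lambda\|N^{-1/2}g\|^2$ on $H$, that is, $\Psi^*\Psi\preceq\lambda N^{-1}$. Adding $I$ and inverting gives $I-\Delta_*\succeq I-B_\pi$. ∎

*Proof of Theorem 4.3.* (i) By Lemmas A.6 and A.1(i), $r_*$ is finite, and $h_*\in\mathcal K_r$ exactly when $r\ge r_*$. It remains to show that $\Psi h_r=\Psi h_*$ forces $h_r=h_*$.

Since $th_r$ is feasible for $0\le t\le1$, the derivative of $J_1(th_r)$ at $t=1$ is nonpositive. If $\Psi h_r=\Psi h_*$, this gives
$$\|h_r\|^2\le\langle\bar y-\Psi h_*,\Psi h_*\rangle=\|h_*\|^2 .$$
In that case $h_*$ is also the orthogonal projection of $h_r$ onto $\mathcal S=\operatorname{span}(\psi_{x_i})$. Hence $h_r=h_*$.

(ii) The bound is Lemma A.7. Decompositions of bounded rate are tight. Under weak convergence, $R$ is lower semicontinuous and $\langle g,B_\pi g\rangle$ is continuous for bounded $g$. So the infimum defining $\rho_*$ is attained.

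Suppose that $\Psi\Delta_\rho\Psi^*=\Psi\Delta_*\Psi^*$. Then the compression of $\Delta_\rho$ to $\mathcal S$ is $\Delta_*$. Let $\Phi(\Delta)=\operatorname{tr}\Delta^2(I-\Delta)^{-1}$, which is nonnegative and strictly convex. Differentiating $J_2(t\Delta_\rho)$ and $J_2(t\Delta_*)$ at $t=1$ gives
$$\Phi(\Delta_\rho)\le\operatorname{tr}\Psi\Delta_*\Psi^*=\Phi(\Delta_*).$$
Average $\Delta_\rho$ with its conjugate under the reflection in $\mathcal S$. The result is block diagonal, equal to $\Delta_*\oplus\Delta'$ for some $\Delta'$. By strict convexity, $\Phi(\Delta_*)+\Phi(\Delta')\le\Phi(\Delta_\rho)$, with equality only if $\Delta_\rho$ is block diagonal. Hence $\Delta'=0$ and $\Delta_\rho=\Delta_*$, so $\rho\ge\rho_*$.

(iii) For odd $\phi$, every $\psi_x$ is orthogonal to $V$, so $h_0=0$. If $r>0$, then $\varepsilon h_*\in\mathcal K_r$ for small $\varepsilon>0$. Thus $J_1(h_r)<J_1(0)$, which forces $\Psi h_r\ne0$.

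Likewise $\Delta_0=0$. If $\rho>0$, mixing the decomposition of Lemma A.7 with $\delta_\gamma$ shows that $\varepsilon\Delta_*\in\mathcal D_\rho$ for small $\varepsilon>0$. Thus $J_2(\Delta_\rho)<J_2(0)$, which forces $\operatorname{tr}\Psi\Delta_\rho\Psi^*>0$. ∎

### A.3 Proof of Proposition 4.5

Write $\theta=(t_0,\dots,t_{d-1})$ with $t_0=a$. Let $\mathcal M$ be the span of the orthonormal functions $t_it_j$, $i<j$. It contains every $\psi_x$.

If $\nu$ has mean $m$, then the projection of $p_\nu-1$ onto $\mathcal M$ is $g_m=\sum_{i<j}m_im_jt_it_j$, and $c(\nu)\ge|m|^2/2$. Conversely, take $\nu=\mathcal N(\varepsilon m,I)$. Then $(p_\nu-1)/\varepsilon^2\in\mathcal K_{|m|^2/2}$, and it converges to $g_m$ modulo $V$ as $\varepsilon\to0$. By Lemma A.1, $g_m\in\mathcal K_{|m|^2/2}$.

The projection of $\mathcal K_r$ onto $\mathcal M$ is therefore contained in $\mathcal K_r$, and it equals
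$$\Big\{\sum_{i<j}Z_{ij}t_it_j:\ Z\succeq0,\ \operatorname{tr}Z\le2r\Big\}.$$
Projection does not increase $J_1$, which gives the stated program.

The function $h_*$ corresponds to $Z_{0i}=\beta_i$ and $Z_{ij}=0$ for $1\le i<j$. By the Schur complement, such a positive semidefinite matrix satisfies
$$\operatorname{tr}Z\ge\sum_{i:\beta_i\ne0}\Big(\frac{\beta_i^2}{Z_{ii}}+Z_{ii}\Big)\ge2\|\beta\|_1 .$$
Equality holds for $Z_{ii}=|\beta_i|$ and $Z_{00}=\|\beta\|_1$. Thus $r_*=\|\beta\|_1$. ∎

### A.4 Proof of Theorem 4.6

(i) Fix a training input $x$ and a diagonal Gaussian $Q$, and put $D=\mathrm{KL}(Q\|P)$. Let $\bar a_j$ and $v_j$ be the mean and variance of $a_j$. Let $m_j$ be the mean of the incoming weights and bias of unit $j$ in layer $L$.

Given the previous layer, $z_j^L$ is Gaussian with mean at most $C|m_j|$ in absolute value. Since $\phi$ is odd and Lipschitz, $|E_Q\phi(z_j^L)|\le C|m_j|$. The squared means of all parameters sum to at most $2D$, so
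$$|E_Qf(x)|\le\frac C{\sqrt M}\sum_j|\bar a_j||m_j|\le\frac{CD}{\sqrt M}.\tag{A.6}$$

Put $S_l=|\phi(z^l)|^2/M$ and $S_0=|x|^2$. Under $P$, given layer $l-1$, $S_l$ is an average of $M$ independent bounded variables with mean $\chi(S_{l-1})$. The function $\chi$ is Lipschitz. Hoeffding's inequality and induction on $l$ give $E_P\exp(c_1M(S_l-s_l)^2)\le2$ for some $c_1>0$ and all $l\le L$. By (A.1),
$$|E_QS_L-E_PS_L|\le C\sqrt{(1+D)/M}.$$
Also $\sum_j(1-v_j)_+^2\le4D$ and $E_Pf(x)^2=E_PS_L$. Since $a$ is independent of $z^L$ under $Q$,
$$E_Qf(x)^2\ge\frac1M\sum_jv_jE_Q\phi(z_j^L)^2\ge E_Pf(x)^2-C\sqrt{(1+D)/M}.\tag{A.7}$$

Now let $q$ be as in the statement. Then $\mathrm{KL}(q\|P)\le\mathcal F(P)+1\le C$. By (3.1), the average of $D$ over the components of $q$ is at most $C+\log K$. Expanding the square in $\ell$ and averaging (A.6) and (A.7) gives
$$E_q\ell\ge E_P\ell-C\,\frac{1+\log K}{\sqrt M}.$$
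Combining this with $\mathcal F(q)\le E_P\ell+\varepsilon$ proves (i).

(ii) We change only the laws of the pairs $(a_j,b_j^L)$. By Appendix A.3 with $d=2$, the functions $\pm ab$ belong to $\mathcal K_1$. Put
$$g_i(a,b)=a\,E\phi\big(b+\sqrt{s_{L-1}(x_i)}\,\xi\big).$$
Gaussian integration by parts gives $\langle ab,g_i\rangle=E\phi'(\sqrt{1+s_{L-1}(x_i)}\,\xi)$. By the assumption, there is a finite sum $h$ of the form (4.1), with budget $1$, such that $\sum_iy_i\langle h,g_i\rangle>0$.

Let $q$ give the pairs independent laws with density $1+\varepsilon h/\sqrt M$, and leave the other parameters at the prior. Given layer $L-1$, the summands of $f$ are independent, and $S_{L-1}\to s_{L-1}$ in probability. As in Lemma A.4, $f(x_i)$ has limiting mean $\varepsilon\langle h,g_i\rangle$ and limiting variance $s_L(x_i)$, while $\mathrm{KL}(q\|P)\to\varepsilon^2\|h\|^2/2$. Hence
$$\lim\big(\mathcal F(q)-\mathcal F(P)\big)=-\frac\varepsilon{\sigma^2}\sum_iy_i\langle h,g_i\rangle+O(\varepsilon^2),$$
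which is negative for small $\varepsilon>0$.

Take also $\varepsilon<\liminf\log K_M/\sqrt M$. The sampling estimate in Lemma A.4 applies unchanged. Every asymptotically optimal sequence therefore has $\limsup E_{q_M}\ell<\lim E_P\ell$. If the training outputs converged in law to the prior along a subsequence, Fatou's lemma would contradict this inequality. ∎
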